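\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Spec}{\mathrm{Spec}\,}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Rees}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{question}{Question}

\begin{document}

\title{Universality of Singularities of Gaussian HTC-identifiable Graphs}
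\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which singularities occur on the varieties defined by the equality constraints of Gaussian linear structural equation models. We prove that, up to a smooth factor, every singularity of a reduced equidimensional variety over $\Q$ at a real point occurs at a positive definite matrix for some bow-free acyclic graph, and hence for some HTC-identifiable graph. We also prove that it occurs at a positive semidefinite matrix for a DAG with at most two parents per vertex, and for a decomposable undirected model. This disproves both parts of Sullivant's conjecture that the variety of a Gaussian Bayesian network is normal and Cohen--Macaulay. We further show that the model ideal of a bow-free graph can need exponentially many generators, and that the tangent cones which govern likelihood ratio tests of these models are essentially arbitrary.
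\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} describes a random vector $X=(X_i)_{i\in V}$ by equations
\[
X_i=\sum_{j\in\pa(i)}\lambda_{ji}X_j+\epsilon_i,
\]
where the errors $\epsilon_i$ are centred and jointly Gaussian. A graph specifies which coefficients and which error covariances may be nonzero. The model can be tested because the graph forces polynomial relations among the covariances of $X$. These relations define an algebraic variety, and our subject is the local structure of that variety.

\subsection{Mixed Graphs and Their Models}

Let $G=(V,\D,\B)$ be a mixed graph with directed edges $\D$ and bidirected edges $\B$. All our graphs are \emph{acyclic}, meaning that they have no directed cycles. We call $G$ \emph{bow-free} if no two vertices are joined by edges of both kinds, and a \emph{DAG} if $\B=\emptyset$. A DAG is \emph{perfect} if any two parents of a vertex are adjacent.

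The model $\M(G)$ consists of the covariance matrices
\begin{equation}\label{eqn:param}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},
\end{equation}
where $\Lambda=(\lambda_{ij})$ is supported on $\D$, and $\Omega=(\omega_{ij})$ is positive definite with off-diagonal entries supported on $\B$. It lies in the cone $PD_V$ of positive definite matrices. DAG models are also called Gaussian Bayesian networks. The models of perfect DAGs are the \emph{decomposable} models, that is, the undirected Gaussian graphical models of chordal graphs \cite{lauritzen}.

\begin{dfn}
The \emph{vanishing ideal} $\I(G)\subset\R[\Sigma]$ consists of the polynomials that vanish on $\M(G)$, and $\V(G)$ is the variety it defines. The \emph{model ideal} $J(G)$ is the ideal generated by $\I(G)$ in the ring of rational functions whose denominators have no zero on $PD_V$.
\end{dfn}

The coordinate ring of $\V(G)$ is the subring of $\R[\Lambda,\Omega]$ generated by the entries of (\ref{eqn:param}). In particular $\V(G)$ is reduced, irreducible and defined over $\Q$. The term model ideal is due to Yao and Evans \cite{yao}, who use it for the equality constraints of the model on the positive definite cone. Our definition makes the ambient ring explicit.

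\subsection{Identifiability}

Brito and Pearl \cite{brito} showed that the parameters of a bow-free acyclic graph are generically identifiable. These graphs are basic examples of the \emph{HTC-identifiable} graphs of Foygel, Draisma and Drton \cite{foygel}, those satisfying the half-trek criterion. For an HTC-identifiable graph, the entries of $\Lambda$ are rational functions of $\Sigma$ \cite[Theorem 1]{foygel}. They are found by solving one linear system for each vertex, and Yao and Evans \cite{yao} characterise the class in these terms.

For a DAG, the linear systems are ordinary regressions, which are nonsingular throughout $PD_V$. Hence $\V(G)$ is smooth at every positive definite point. For a bow-free graph, the systems may be singular at positive definite matrices.

\subsection{Constraints}

Substituting the formulas for $\Lambda$ into $(I-\Lambda)^T\Sigma(I-\Lambda)$ produces constraints on $\Sigma$ \cite{ommenmooij}. Yao and Evans \cite{yao} propose $\binom{|V|}{2}-|\D|-|\B|$ of these as generators of the model ideal, and ask whether they are minimal. This number is the codimension of $\V(G)$, so by Krull's height theorem they are minimal at any point of $\V(G)$ where they generate. However, they have denominators. Clearing the denominators can create spurious components, even inside $PD_V$ \cite{ommendrton,ommen}. Other constraints are available \cite{nested}, but what $\V(G)$ looks like where the denominators vanish has remained unclear.

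For DAGs there is a precise conjecture. Sullivant \cite[Conjecture 3.4]{sullivant} conjectured that the coordinate ring of $\V(G)$ over $\mathbb{C}$ is always normal and Cohen--Macaulay. He proved this for trees and checked it for all DAGs on at most five vertices. His companion conjecture, which describes $\I(G)$ up to saturation, was settled by Boege, Kubjas, Misra and Solus \cite{colored}. Among undirected models, block graphs \cite{misra} and cycles \cite{conner} are known to have well-behaved ideals.

\subsection{Singularities}

We will show that these examples are not representative. If $X\subset\A^n$ has ideal $I_X$ and $\xi$ is a real point of $X$, the \emph{analytic local ring} of $X$ at $\xi$ is the ring of convergent real power series at $\xi$ modulo $I_X$.

\begin{dfn}
We say that $(X',\xi')$ \emph{realises} $(X,\xi)$ if, for some $N\geq0$, the analytic local ring of $X'$ at $\xi'$ is isomorphic as an $\R$-algebra to that of $X\times\A^N$ at $(\xi,0)$.
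\end{dfn}

Such an isomorphism identifies neighbourhoods of the two points by analytic maps, for both the real and the complex points.

\begin{thm}\label{thm:main}
Let $X$ be a reduced equidimensional affine scheme of finite type over $\Q$, and let $\xi$ be a real point of $X$. In each of the following classes there are $G$ and $\Sigma^*\in\V(G)$ such that $(\V(G),\Sigma^*)$ realises $(X,\xi)$:
\begin{enumerate}
\item[(a)] $G$ is bow-free and acyclic, and $\Sigma^*$ is positive definite;
\item[(b)] $G$ is a perfect DAG, and $\Sigma^*$ is positive semidefinite;
\item[(c)] $G$ is a DAG with at most two parents per vertex, and $\Sigma^*$ is positive semidefinite.
\end{enumerate}
\end{thm}

Since $\V(G)$ itself satisfies the hypotheses on $X$, this is a complete list of the singularities in each class, up to smooth factors. In (b) and (c) the matrix cannot be positive definite unless $X$ is smooth at $\xi$. The number two in (c) is also best possible. A DAG with at most one parent per vertex is a forest, and its variety is toric, normal and Cohen--Macaulay \cite{sullivant}.

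Theorem \ref{thm:main} is in the tradition of Mn\"ev's universality theorem \cite{mnev} and Vakil's ``Murphy's law'' \cite{vakil}. In statistics, Drton and Xiao \cite{xiao} found singular Gaussian conditional independence models, and Boege \cite{boege} proved universality theorems for models given by arbitrary conditional independence and dependence statements. D\"orfler et al.\ \cite{dorfler} encoded polynomial systems in special fibres of (\ref{eqn:param}). In those settings, one imposes the equations that one wants. The difficulty here is that $\V(G)$ is the closure of the image of an affine space, so no equation can be imposed on its parameters.

We get around this by arranging for certain covariances to have the form $g/z$. At a point of $\V(G)$ where $z=0$, the finiteness of these covariances forces $g=0$. Section \ref{sec:patterns} shows that rings of such fractions, with very simple numerators, contain every singularity. Section \ref{sec:graphs} constructs graphs whose local rings are exactly of this kind. Section \ref{sec:consequences} gives an explicit counterexample to Sullivant's conjecture, and applications to the model ideal and to testing.

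\section{Patterns}\label{sec:patterns}

In this section, we reduce an arbitrary singularity to a combinatorial normal form, which we call a pattern. Only the first step is analytic. The later steps preserve algebraic local rings in the following sense.

\begin{dfn}
Let $(\Oo,\fm)$ be a local $\R$-algebra with residue field $\R$. A \emph{free extension} of $\Oo$ is an $\R$-algebra isomorphic to $\Oo[t_1,\dots,t_N]_{(\fm,t_1,\dots,t_N)}$ for some $N\geq 0$.
\end{dfn}

This relation is transitive. If the local ring of $(X',\xi')$ is a free extension of that of $(X,\xi)$, then $(X',\xi')$ realises $(X,\xi)$.

\subsection{From Singularities to Rational Functions}

We first place the singularity on the closure of the graph of a rational map. The change of variables below is the Newton step from Tougeron's implicit function theorem \cite{tougeron}.

\begin{prop}\label{prop:graph}
Let $(X,\xi)$ be as in Theorem \ref{thm:main}. There are $f_0,\dots,f_m\in\Z[x_1,\dots,x_n]$, with $f_0\neq0$, such that some real point of $\Spec\R[x,f_1/f_0,\dots,f_m/f_0]$ realises $(X,\xi)$.
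\end{prop}

\begin{proof}
Embed $X$ in $\A^n$ with codimension $m\geq1$. Let $I_X\subset\Q[x]$ be its ideal and $P_1,\dots,P_r$ its minimal primes. Since $X$ is generically smooth, the Jacobian matrix of a generating set of $I_X$ has rank $m$ modulo each $P_j$. Let $f=(f_1,\dots,f_m)^T$ consist of general rational linear combinations of the generators, and let $C$ be a general rational $n\times m$ matrix. Then $\Delta=\det(Df\cdot C)$ lies in no $P_j$.

It follows that $f_1,\dots,f_m$ generate the maximal ideal of each regular local ring $\Q[x]_{P_j}$. By prime avoidance, there is a polynomial $q$ lying in no $P_j$ such that $qI_X\subset(f)$. Put $e=q\Delta$. Then $eI_X\subset(f)\subset I_X$, and $e$ is a nonzerodivisor modulo $I_X$. Hence
\begin{equation}\label{eqn:sat}
(f):e^\infty=I_X.
\end{equation}

Take new variables $s=(s_1,\dots,s_m)^T$ and put $x'=x+eq\,C\,\mathrm{adj}(Df\cdot C)\,s$. Taylor expansion gives
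\[
f(x')=f(x)+e(x)^2\,(s+Q),\qquad e(x')=e(x)(1+L),
\]
where $L$ is a polynomial in the ideal $(s)$ and $Q$ is a vector of polynomials in $(s)^2$. Define
\[
\Theta(x,s)=(x',t),\qquad t=\frac{s+Q}{(1+L)^2}.
\]
The map $\Theta$ fixes $(\xi,0)$, and its Jacobian matrix there is block triangular with identity diagonal blocks. So $\Theta^*$ is an isomorphism of the rings of convergent power series at $(\xi,0)$. By construction,
\[
\Theta^*(f-e^2t)=f(x),\qquad \Theta^*e=e\cdot(1+L).
\]

The ideal of $Y=\Spec\R[x,f/e^2]$ in $\R[x,t]$ is $(f-e^2t):e^\infty$. Convergent power series are flat over polynomials, so saturation commutes with passing to them. By (\ref{eqn:sat}), $\Theta^*$ therefore carries the ideal of $Y$ to the ideal generated by $I_X$. The latter is proper, so $(\xi,0)\in Y$, and the analytic local ring of $Y$ there is that of $X\times\A^m$. Finally, take $f_0=e^2$ and multiply $f_0,\dots,f_m$ by a common integer to clear denominators.
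\end{proof}

\subsection{Extended Rees Algebras}

By a \emph{pair} $(S,\fa)$ we mean the local ring $(S,\fm)$ of a real affine space at a real \emph{base point}, together with an ideal $\fa\subset\fm$. Its extended Rees algebra is
\[
\Rees(S,\fa)=S[z,\fa/z]\subset S[z,z^{-1}].
\]
A \emph{special point} is an $\R$-algebra homomorphism $\Rees(S,\fa)\to\R$ that kills $\fm$ and $z$. Its local ring is the localisation at its kernel.

\begin{lem}\label{lem:chart}
Let $B=\R[x,f_1/f_0,\dots,f_m/f_0]$, and let $p$ be a real point of $\Spec B$ lying over a point $\xi$ with $f_0(\xi)=0$. Then the pair $(\R[x]_\xi,(f_0,\dots,f_m))$ has a special point whose local ring is a free extension of $B_p$.
\end{lem}

\begin{proof}
Each $f_i=(f_i/f_0)f_0$ vanishes at $\xi$, so we do have a pair. Put $y=f_0/z$. Since $z=f_0/y$ and $f_i/z=yf_i/f_0$, we have
\[
\R[x,z,f_0/z,\dots,f_m/z][y^{-1}]=B[y,y^{-1}],
\]
with $y$ transcendental over $B$. The point given by $p$ and $y=1$ has $z=0$, and is the required special point.
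\end{proof}

\begin{dfn}
A pair $(S',\fa')$ \emph{reduces to} $(S,\fa)$ if there is an $\R$-algebra isomorphism $S'\cong S[w,t]_{(\fm,w,t)}$ carrying $\fa'$ onto $(\fa,w)$, where $w$ and $t$ are finite lists of variables.
\end{dfn}

Reduction is transitive, and we will use two instances of it. First, a coordinate that does not occur in the generators of $\fa'$ may be dropped. Second, suppose that $\fa'$ contains $v-\varphi$, where $v$ is a coordinate and $\varphi$ is a rational function of the other coordinates that is regular at the base point. Then we may \emph{eliminate} $v$ by substituting $\varphi$ for it, as we see by taking $w=v-\varphi$.

\begin{lem}\label{lem:reduce}
Suppose that $(S',\fa')$ reduces to $(S,\fa)$. For every special point $\pi$ of $(S,\fa)$, there is a special point of $(S',\fa')$ whose local ring is a free extension of that of $\pi$.
\end{lem}

\begin{proof}
Put $w'=w/z$. Then $\Rees(S',\fa')$ is obtained from the polynomial ring $\Rees(S,\fa)[w',t]$ by inverting the elements of $S[w,t]$ outside $(\fm,w,t)$. Extend $\pi$ by $w'=0$ and $t=0$. None of the inverted elements vanishes at this point, and the claim follows.
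\end{proof}

\subsection{Encoding Polynomials by Patterns}

Let $F=\{0,1,2\}$.

\begin{dfn}\label{dfn:pattern}
A \emph{pattern} $\Pi$ consists of:
\begin{enumerate}
\item a finite set $U$ of \emph{points}, with a distinguished point $o$;
\item a real $F\times U$ matrix $Y^0$, all of whose entries in row $0$ and in column $o$ equal $1$;
\item a finite family $T$ of \emph{tests} $\tau=(F_\tau,U_\tau)$, with $F_\tau\subset F$ and $U_\tau\subset U$, such that the kernel of the submatrix $Y^0_{F_\tau,U_\tau}$ is spanned by a chosen nonzero vector $\rho^0_\tau$.
\end{enumerate}
We require $T$ to contain the \emph{link} $(\{0\},\{o,u\})$ for each $u\neq o$, and every other test to satisfy $|F_\tau|=|U_\tau|$.
\end{dfn}

Take variables $Y_{ru}$ for $r\in F$, $u\in U$, and $\rho_{u\tau}$ for $\tau\in T$, $u\in U_\tau$. Define
\[
g_{r\tau}=\sum_{u\in U_\tau}Y_{ru}\rho_{u\tau}\quad(\tau\in T,\ r\in F_\tau),\qquad R_\Pi=\R[Y,\rho,z,g/z].
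\]
The \emph{pair of $\Pi$} is the local ring of $\R[Y,\rho]$ at $(Y^0,\rho^0)$, with the ideal generated by the $g_{r\tau}$. Its special points are the real points of $R_\Pi$ with $(Y,\rho,z)=(Y^0,\rho^0,0)$, and their local rings are the corresponding localisations of $R_\Pi$.

A pattern describes a configuration of points in the plane. Let $\widehat Y$ be the matrix with columns $(1,\alpha_u,\beta_u)^T$, where $(\alpha_o,\beta_o)=(1,1)$ and the other $\alpha_u,\beta_u$ are variables.

\begin{lem}\label{lem:planar}
The pair of $\Pi$ reduces to the pair with coordinates $(\alpha_u,\beta_u)_{u\neq o}$, base point $\widehat Y=Y^0$, and ideal generated by the minors $\det\widehat Y_{F_\tau,U_\tau}$ of the tests that are not links.
\end{lem}

\begin{proof}
The variables $\rho_{u\tau}$ occur only in the generators belonging to $\tau$. For a link, eliminate $\rho_{o\tau}$ and drop $\rho_{u\tau}$.

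For a $k\times k$ test, choose a $(k-1)\times(k-1)$ minor $\delta$ that is nonzero at $Y^0$, with $\delta=1$ if $k=1$. If $u$ is the omitted column, then $\rho^0_{u\tau}\neq0$. Use the rows of $\delta$ to eliminate the other $k-1$ variables. The remaining generator becomes $\pm\rho_{u\tau}\delta^{-1}\det Y_{F_\tau,U_\tau}$. Discard the unit factor and drop $\rho_{u\tau}$.

Finally, change coordinates by
\[
Y=\mathrm{diag}(1,\,Y_{1o}/Y_{0o},\,Y_{2o}/Y_{0o})\;\widehat Y\;\mathrm{diag}(Y_{0u})_{u\in U}.
\]
The minors of $Y$ and $\widehat Y$ differ by units, so $Y_{1o}$, $Y_{2o}$ and all $Y_{0u}$ can be dropped.
\end{proof}

The next proof is a form of the von Staudt construction that underlies Mn\"ev's theorem.

\begin{prop}\label{prop:encode}
Let $f_0,\dots,f_m\in\Z[x_1,\dots,x_n]$ vanish at $\xi\in\R^n$, and suppose that they are computed from $x_1,\dots,x_n,1,-1$ by $\ell$ additions and multiplications. Then there is a pattern with $O(n+m+\ell)$ points and tests whose pair reduces to $(\R[x]_\xi,(f_0,\dots,f_m))$.
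\end{prop}

\begin{proof}
We first rewrite the computation using only equations of the form
\begin{equation}\label{eqn:gate}
c=(1-t)a+tb,
\end{equation}
where each of $a,b,c,t$ is an unknown or one of the constants $0,1$. Products are the case $a=0$. Introduce unknowns $\nu$ and $h$, with base values $-1$ and $1/2$, and the equations
\[
1=\nu\cdot\nu,\qquad 0=(1-h)\cdot1+h\nu.
\]
Since $\nu-1$ is a unit at the base point, these generate the ideal $(\nu+1,h-1/2)$. We use $\nu$ for the constant $-1$. Express a sum $c=a+b$ by a new unknown $d$ and the equations $d=(1-h)a+hb$ and $d=hc$. Lastly, add the equation $q=0$ for each unknown $q$ that holds one of the $f_i$. Give every unknown the base value that it takes when $x=\xi$. Eliminating the unknowns other than $x$, in the order of the computation, reduces this system to $(\R[x]_\xi,(f_0,\dots,f_m))$.

Now we build the pattern. Put $[1]=o$. For each unknown $q$, and for the constant $q=0$, take a point $[q]$ and the test $(\{1,2\},\{o,[q]\})$, whose minor says $\alpha_{[q]}=\beta_{[q]}$. We identify $q$ with $\alpha_{[q]}$. The test $(\{1\},\{[q]\})$ says $q=0$. We include it for the constant $0$ and for the outputs.

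For each equation (\ref{eqn:gate}), take three new points $p_1,p_2,p_3$. A test $(\{0,1\},\{p,[q]\})$ says $\alpha_p=q$, and a test $(\{0,2\},\{p,[q]\})$ says $\beta_p=q$. Use six such tests to place $p_1,p_2,p_3$ at $(0,a)$, $(1,b)$, $(t,c)$, and add the test $(F,\{p_1,p_2,p_3\})$. After the coordinates of the $p_i$ are eliminated, its minor is
\[
\det\begin{pmatrix}1&1&1\\0&1&t\\a&b&c\end{pmatrix}=c-(1-t)a-tb.
\]

Let $Y^0$ be given by the base values, and add the links. Every square test is singular at $Y^0$. Each $2\times2$ test has an entry equal to $1$, and each $3\times3$ test has its first two columns independent. So all the kernels have dimension one, and we have a pattern. By Lemma \ref{lem:planar} and the eliminations just described, its pair reduces to the system of the first paragraph.
\end{proof}

\begin{cor}\label{cor:pattern}
Every $(X,\xi)$ as in Theorem \ref{thm:main} is realised by a special point of $\Spec R_\Pi$ for some pattern $\Pi$.
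\end{cor}

\begin{proof}
Apply Proposition \ref{prop:graph}. Multiply all the $f_i$ by a new variable with base value $0$. This replaces the local ring by a free extension and makes $f_0$ vanish at the base point. Now apply Lemma \ref{lem:chart}, Proposition \ref{prop:encode} and Lemma \ref{lem:reduce}.
\end{proof}

\section{Graphs from Patterns}\label{sec:graphs}

Throughout this section, we fix a pattern $\Pi$ and a special point $\pi$, with local ring $\Oo_\pi$. All our constructions start from the following \emph{core} DAG on the vertex set $F\cup U\cup T$. It is complete on $F$, it has an edge $r\to u$ for all $r\in F$ and $u\in U$, and each test $\tau$ is a vertex without children such that
\[
\pa(\tau)=U_\tau\cup(F\setminus F_\tau).
\]
We write $\Gamma=\Sigma_{FF}$. Its six entries can be used in place of the six parameters of the complete DAG on $F$.

Both of the next two proofs follow the same plan. We make a birational change of parameters in which
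\[
\lambda_{u\tau}=\rho_{u\tau}/z.
\]
It exhibits a polynomial ring $R'$ over $R_\Pi$, inside the field $\R(\Lambda,\Omega)$, that contains every $\sigma_{ij}$. We extend $\pi$ to $R'$ by assigning values to the additional variables. The localisation $\Oo'$ of $R'$ at this point is a free extension of $\Oo_\pi$.

Let $\Sigma^*$ be the value of $\Sigma$ at this point, and let $\Oo$ be the local ring of $\V(G)$ at $\Sigma^*$. Then $\Oo\subset\Oo'$, and an element of $\Oo$ is a unit of $\Oo$ exactly when its value is nonzero. Hence, to prove $\Oo=\Oo'$, it suffices to show that $R'\subset\Oo$. The links are there for this purpose.

\begin{lem}\label{lem:links}
In this setting, suppose that $\Oo$ contains all $Y_{ru}$ and all $g_{r\tau}/z$. Suppose also that there are elements $z_u\in\Oo$ for $u\in U$, with $z_o=z$, such that $z_u/z$ is a unit of $\Oo'$ and $z_u\lambda_{u\tau}\in\Oo$ for all $\tau\in T$. Then each $z_u/z$ is a unit of $\Oo$, and $R_\Pi\subset\Oo$.
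\end{lem}

\begin{proof}
Let $\tau$ be the link between $o$ and $u$. Then
\[
z_u\cdot\frac{g_{0\tau}}{z}=Y_{0u}\cdot z_u\lambda_{u\tau}+Y_{0o}\rho_{o\tau}\cdot\frac{z_u}{z}.
\]
The element $\rho_{o\tau}=z_o\lambda_{o\tau}$ lies in $\Oo$. Its value is nonzero, because $\rho^0_\tau$ spans the kernel of $(1\ \ 1)$. So $Y_{0o}\rho_{o\tau}$ is a unit of $\Oo$, and $z_u/z\in\Oo$. Its value is nonzero, so it is a unit. For any test $\tau$, we now have $\rho_{u\tau}=(z/z_u)\cdot z_u\lambda_{u\tau}\in\Oo$.
\end{proof}

\subsection{Bow-free Graphs}

Let $G_\Pi$ be obtained from the core as follows. For each $u\in U$, add vertices $a_u,b_u$ and edges $a_u\to b_u\to u$ and $a_u\leftrightarrow u$. Join each test by bidirected edges to all other tests and to all the vertices $a_u,b_u$. This graph is bow-free and acyclic; see Figure \ref{fig:bowfree}. Let $W$ be the set of vertices that are not tests.

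\begin{figure}
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=7mm,inner sep=0.5mm},>=stealth]
\node[rv] (a) at (0,0) {$a_u$};
\node[rv] (b) at (1.8,0) {$b_u$};
\node[rv] (u) at (3.6,0) {$u$};
\node[rv] (t) at (5.4,0) {$\tau$};
\node[rv] (r) at (3.6,1.5) {$r$};
\draw[->,very thick,blue] (a)--(b);
\draw[->,very thick,blue] (b)--(u);
\draw[->,very thick,blue] (u)--(t);
\draw[->,very thick,blue] (r)--(u);
\draw[->,very thick,blue,dashed] (r)--(t);
\draw[<->,very thick,red] (a) to[bend left=35] (u);
\draw[<->,very thick,red] (b) to[bend right=28] (t);
\draw[<->,very thick,red] (a) to[bend right=42] (t);
\end{tikzpicture}
\caption{Part of $G_\Pi$, for $r\in F$ and $u\in U_\tau$. The dashed edge is present when $r\notin F_\tau$.}
\label{fig:bowfree}
\end{figure}

\begin{prop}\label{prop:bowfree}
There is a positive definite $\Sigma^*\in\V(G_\Pi)$ whose local ring is a free extension of $\Oo_\pi$. Moreover, let $\Sigma_t$ be obtained from $\Sigma^*$ by multiplying the blocks $\Sigma_{WT}$ and $\Sigma_{TW}$ by $t$. Then the points $\Sigma_t$ with $0<t\leq1$ lie on $\V(G_\Pi)$ and have isomorphic local rings, and $\Sigma_0\in\M(G_\Pi)$.
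\end{prop}

\begin{proof}
We write $a,b$ for $a_u,b_u$ when $u$ is clear. Put
\[
Y_{ru}=\lambda_{ru},\qquad y_{r\tau}=\lambda_{r\tau}+\sum_{u\in U_\tau}Y_{ru}\lambda_{u\tau},\qquad d_u=\Cov(\epsilon_u,X_u)=\omega_{uu}+\lambda_{ab}\lambda_{bu}\omega_{au},
\]
where the coefficients of absent edges are zero. Take the following as parameters:
\begin{itemize}
\item $\Gamma$, $Y$ and the $\lambda_{u\tau}$;
\item $\omega_{aa},\lambda_{ab},\omega_{bb},\lambda_{bu},\omega_{au}$ and $d_u$, for each $u$;
\item $y_{r\tau}$ for $r\notin F_\tau$, in place of $\lambda_{r\tau}$;
\item all $\sigma_{a_u\tau}$, all $\sigma_{b_u\tau}$ and the entries of $\Sigma_{TT}$, in place of the corresponding entries of $\Omega$.
\end{itemize}
The last replacement is triangular in the order listed, so this is a birational change of parameters. The block $\Sigma_{WW}$ is polynomial in $\Gamma$, $Y$ and the parameters of the second item. The error $\epsilon_u$ is uncorrelated with $X_F$, with $\epsilon_\tau$, and with $X_{u'}$ for $u'\in U\setminus\{u\}$. Hence
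\begin{equation}\label{eqn:bowfree}
\Sigma_{Fu}=\Gamma Y_u,\qquad\Sigma_{F\tau}=\Gamma y_\tau,\qquad\sigma_{u\tau}=Y_u^T\Gamma y_\tau+\lambda_{bu}\sigma_{b\tau}+d_u\lambda_{u\tau},
\end{equation}
where $Y_u$ and $y_\tau$ are columns.

Now put $z=d_o$, $\delta_u=d_u/z$ and $\rho_{u\tau}=z\lambda_{u\tau}$. Then
\[
d_u=z\delta_u,\qquad d_u\lambda_{u\tau}=\delta_u\rho_{u\tau},\qquad y_{r\tau}=g_{r\tau}/z\quad(r\in F_\tau).
\]
Let $R'$ be the polynomial ring over $R_\Pi$ in the $\delta_u$ for $u\neq o$ and the listed parameters other than $Y$, $\lambda_{u\tau}$ and $d_u$. By (\ref{eqn:bowfree}), it contains every entry of $\Sigma$. Assign the values
\[
\Gamma=I,\quad\omega_{aa}=\omega_{bb}=\lambda_{ab}=\delta_u=1,\quad\lambda_{bu}=2,\quad\omega_{au}=-\tfrac12,\quad\Sigma_{TT}=KI,
\]
and give the remaining additional variables the value $0$. Then $d_u=0$ and $\omega_{uu}=1$. So $\Omega_{WW}$ is positive definite, and hence so is $\Sigma^*_{WW}$. For $K$ large enough, $\Sigma^*$ is positive definite.

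It remains to show that $R'\subset\Oo$. As $\Gamma$ is invertible over $\Oo$, the entries of $Y$ and $y$ lie in $\Oo$. So do
\[
\omega_{aa}=\sigma_{aa},\quad\lambda_{ab}=\frac{\sigma_{ab}}{\sigma_{aa}},\quad\omega_{bb}=\sigma_{bb}-\lambda_{ab}\sigma_{ab},\quad\lambda_{bu}=\frac{\sigma_{bu}-\lambda_{ab}\sigma_{au}}{\omega_{bb}}.
\]
Thus $\epsilon_u=X_u-Y_u^TX_F-\lambda_{bu}X_b$ has coefficients in $\Oo$, which gives $\omega_{au},d_u\in\Oo$. Then $d_u\lambda_{u\tau}\in\Oo$ by (\ref{eqn:bowfree}). Lemma \ref{lem:links} with $z_u=d_u$ gives $\delta_u\in\Oo$ and $R_\Pi\subset\Oo$. Hence $\Oo=\Oo'$.

For the last claim, multiply the parameters $\lambda_{u\tau}$, $y_{r\tau}$, $\sigma_{a_u\tau}$ and $\sigma_{b_u\tau}$ by $t\neq0$. By (\ref{eqn:bowfree}), this multiplies $\Sigma_{WT}$ by $t$ and fixes $\Sigma_{WW}$ and $\Sigma_{TT}$. So that linear map is an automorphism of $\V(G_\Pi)$. The matrix $\Sigma_0$ is obtained from the above parameters on $W$ by making the $X_\tau$ independent noise variables of variance $K$.
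\end{proof}

\subsection{DAGs and Decomposable Models}

Let $H$ be any DAG on $U$. Let $G_{\Pi,H}$ be obtained from the core by adding the edges of $H$ and, for each $u\in U$, three \emph{probes} $u^1,u^2,u^3$. A probe has no children, and its parents are $F\cup\{u\}$. We treat it like a test with $F_\tau=\emptyset$, $U_\tau=\{u\}$ and $\rho^0_\tau=1$. Let $T^+$ be the set of tests and probes.

\begin{prop}\label{prop:dag}
There is a positive semidefinite $\Sigma^*\in\V(G_{\Pi,H})$ whose local ring is a free extension of $\Oo_\pi$.
\end{prop}

\begin{proof}
Put $Y=\Lambda_{FU}(I-\Lambda_{UU})^{-1}$, $L=\Lambda_{UT^+}$ and $y=\Lambda_{FT^+}+YL$. Then
\[
X_U=Y^TX_F+\eta,\qquad X_{T^+}=y^TX_F+L^T\eta+\epsilon_{T^+},
\]
where $\eta$ is independent of $X_F$ and $\epsilon_{T^+}$, and has covariance $Z=(I-\Lambda_{UU})^{-T}\Omega_{UU}(I-\Lambda_{UU})^{-1}$. Therefore
\begin{equation}\label{eqn:dag}
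\Sigma=\begin{pmatrix}I\\Y^T\\y^T\end{pmatrix}\Gamma\begin{pmatrix}I&Y&y\end{pmatrix}+\begin{pmatrix}0&0&0\\0&Z&ZL\\0&L^TZ&E\end{pmatrix},
\end{equation}
where $E$ agrees with $L^TZL$ off the diagonal. As parameters we may use $\Gamma$, $Y$, $\Lambda_{UU}$, $\Omega_{UU}$, $L$, the $y_{r\tau}$ with $r\notin F_\tau$, and the diagonal of $E$.

Now put
\[
z=1/\lambda_{oo^1},\qquad\rho=zL,\qquad\widetilde\Omega=\Omega_{UU}/z^2,\qquad\zeta=Z/z^2=(I-\Lambda_{UU})^{-T}\widetilde\Omega(I-\Lambda_{UU})^{-1}.
\]
Let $R'$ be the polynomial ring over $R_\Pi$ in $\Gamma$, $\Lambda_{UU}$, $\widetilde\Omega$, the $y_{r\tau}$ with $r\notin F_\tau$, the diagonal of $E$, and the $\rho_{uu^i}$ other than $\rho_{oo^1}=1$. We have
\[
Z=z^2\zeta,\qquad ZL=z\zeta\rho,\qquad L^TZL=\rho^T\zeta\rho,\qquad y_{r\tau}=g_{r\tau}/z\quad(r\in F_\tau),
\]
so $R'$ contains every entry of $\Sigma$. Assign the values $\Gamma=I$, $\Lambda_{UU}=0$, $\widetilde\Omega=I$, $\rho_{uu^i}=1$, and $y_{r\tau}=0$ for $r\notin F_\tau$. Choose the diagonal of $E$ so that $E$ has the value $(\rho^0)^T\rho^0+I$. Since $Z$ and $ZL$ have the value zero, $\Sigma^*$ is positive semidefinite.

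We show that $R'\subset\Oo$. As $\Gamma$ is invertible over $\Oo$, equation (\ref{eqn:dag}) shows that $Y$, $y$, $Z$, $ZL$ and $E$ have entries in $\Oo$. Put
\[
z_u=1/\lambda_{uu^1}=z/\rho_{uu^1},\qquad M_{uw}=\frac{Z_{uw}}{z_uz_w}\qquad(u,w\in U).
\]
Then $z_o=z$, each $z_u/z$ is a unit of $\Oo'$, and $M$ has the value $I$. The probes give
\[
M_{uw}=E_{u^1w^1}\quad(u\neq w),\qquad M_{uu}=\frac{E_{u^1u^2}E_{u^1u^3}}{E_{u^2u^3}},\qquad z_u=\frac{(ZL)_{uu^1}}{M_{uu}}.
\]
The denominators have the value $1$. So $z_u\in\Oo$, and $M$ is an invertible matrix over $\Oo$. If $\tau\in T^+$ is not of the form $w^1$, then
\[
E_{u^1\tau}=\sum_{w\in U}M_{uw}\cdot z_w\lambda_{w\tau}\qquad\text{for all }u\in U.
\]
Inverting $M$ gives $z_w\lambda_{w\tau}\in\Oo$. By Lemma \ref{lem:links}, $R_\Pi\subset\Oo$ and each $z_u/z$ is a unit of $\Oo$.

It follows that $\rho_{uu^i}=(z/z_u)\cdot z_u\lambda_{uu^i}$ and $\zeta_{uw}=(z_u/z)(z_w/z)M_{uw}$ lie in $\Oo$. Finally, $\Lambda_{UU}$ and $\widetilde\Omega$ are recovered from $\zeta$ by regression in the DAG $H$. This involves division only by principal minors of $\zeta$, which have the value $1$. Hence $R'\subset\Oo$, and $\Oo=\Oo'$.
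\end{proof}

\subsection{Reduction to Two Parents}

For a DAG, let $\theta_{vi}$ be the $(v,i)$ entry of $(I-\Lambda)^{-1}$, that is, the total effect of $v$ on $i$. Like all the parameters, it is a rational function on $\V(G)$. We reduce the number of parents of a vertex by merging two of them.

\begin{lem}\label{lem:merge}
Let $G$ be a DAG, let $\Sigma^*\in\V(G)$ be positive semidefinite with local ring $\Oo$, and let $0\neq z\in\Oo$. Let $p,p'$ be distinct parents of $v$, and suppose that:
\begin{enumerate}
\item the principal submatrix of $\Sigma^*$ on $\{p,p'\}$ is nonsingular;
\item $\kappa=\lambda_{p'v}/\lambda_{pv}$ lies in $\Oo$;
\item the $\Oo$-module generated by $1$ and the $\lambda_{pv}\theta_{vi}$, for $i\in V$, is $z^{-1}\Oo$.
\end{enumerate}
Let $G'$ be obtained by adding a vertex $w$ and replacing $p\to v$, $p'\to v$ with $p\to w$, $p'\to w$, $w\to v$. Let $\Sigma'$ extend $\Sigma^*$ by the variable $X_w=X_p+\kappa(\Sigma^*)X_{p'}$. Then $\Sigma'\in\V(G')$, and its local ring is a free extension of $\Oo$. In it, $\lambda_{wv}/\lambda_{pv}$ is a unit.
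\end{lem}

\begin{proof}
Marginalising $X_w$ gives the model of $G$, with $\lambda_{pv}=\lambda_{pw}\lambda_{wv}$ and $\lambda_{p'v}=\lambda_{p'w}\lambda_{wv}$, and with $\lambda_{wv}^2\omega_{ww}$ added to the error variance of $v$. As parameters for $G'$ we can use those of $G$ together with
\[
s=\lambda_{pw},\qquad t=\omega_{ww}/(sz).
\]
Then $\lambda_{wv}=\lambda_{pv}/s$ and $X_w=s(X_p+\kappa X_{p'})+\epsilon_w$. The error $\epsilon_w$ is uncorrelated with $X_p$ and $X_{p'}$, and
\begin{equation}\label{eqn:merge}
\omega_{ww}=s\cdot tz,\qquad\Cov(\epsilon_w,X_i)=tz\cdot\lambda_{pv}\theta_{vi}\quad(i\in V).
\end{equation}
So all covariances lie in $\Oo[s,t]$, and the point $s=1$, $t=0$ gives $\Sigma'$.

Let $\Oo_1\supset\Oo$ be the local ring of $\V(G')$ at $\Sigma'$. By condition 1, regressing $X_w$ on $X_p,X_{p'}$ shows that $s$ and the left-hand sides of (\ref{eqn:merge}) lie in $\Oo_1$. As $s$ is a unit, condition 3 gives $t\in\Oo_1$. Hence $\Oo_1$ is the localisation of $\Oo[s,t]$ at $s=1$, $t=0$.
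\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\Pi$ and $\pi$ from Corollary \ref{cor:pattern}. Part (a) follows from Proposition \ref{prop:bowfree}. For (b), apply Proposition \ref{prop:dag} with $H$ complete. All parents then lie in the clique $F\cup U$, so the DAG is perfect.

For (c), apply Proposition \ref{prop:dag} with $H$ empty, and keep the element $z$ from its proof. The vertices of $F$ have at most two parents. For each $u\in U$, merge the parents $0$ and $1$. Lemma \ref{lem:merge} applies, because $\lambda_{0u}=Y_{0u}$ is a unit, $\lambda_{1u}=Y_{1u}$ lies in $\Oo$, and the nonzero total effects of $u$ are $1$ and the $\rho_{u\tau}/z$, where $\rho_{uu^1}$ is a unit.

It remains to treat $T^+$. We maintain three properties, in which $\Oo$ is the current local ring.
\begin{itemize}
\item On the vertices outside $T^+$, the current matrix is the Gram matrix of nonzero vectors in $\R^3$.
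\item For each $\tau\in T^+$, the vectors of its parents span a space of dimension at least $|\pa(\tau)|-1$.
\item For each $\tau\in T^+$, all $z\lambda_{p\tau}$ lie in $\Oo$, and at least one of them is a unit.
\end{itemize}
At the start, the vectors are the unit vectors, the columns of $Y^0$, and the nonzero vectors added by the merges above. The second property is the kernel condition in Definition \ref{dfn:pattern}. The third holds because $\rho^0_\tau\neq0$ and $z\lambda_{r\tau}=zy_{r\tau}-\sum_uY_{ru}\rho_{u\tau}$ for $r\in F\setminus F_\tau$.

Suppose that $\tau$ has at least three parents. Choose $p$ with $z\lambda_{p\tau}$ a unit. By the first two properties, there is a parent $p'$ whose vector is independent of that of $p$. Since $\tau$ has no children, Lemma \ref{lem:merge} applies to $p,p'$. The new vector is nonzero, the dimension of the span falls by at most one, and $z\lambda_{w\tau}$ is a unit. So the three properties persist, and we repeat until every vertex has at most two parents. Each step preserves positive semidefiniteness.
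\end{proof}

\section{Consequences for Constraints and Tests}\label{sec:consequences}

\subsection{Normality and the Cohen--Macaulay Property}

Theorem \ref{thm:main} shows that Sullivant's conjecture fails. The construction is simple enough to give an explicit counterexample.

\begin{ex}\label{ex:explicit}
Take ten points with the following base positions $(\alpha,\beta)$: the point $o$ at $(1,1)$; the points $u_1,u_2$ at $(1,0)$; the point $u_3$ at $(0,1)$; and the points $c_1,c_2,w_1,w_2,p,p'$ at $(0,0)$. Take the nine links and the fifteen tests below, where $i=1,2$. We write $x_i=\alpha_{c_i}$ and $x_3=\alpha_{u_3}$. Each test is followed by the equation that its minor gives after the earlier eliminations, reading the left column first.
\[
\begin{array}{ll@{\qquad\qquad}ll}
(\{1,2\},\{o,c_i\}) & \beta_{c_i}=x_i & (\{0,1\},\{p,c_2\}) & \alpha_p=x_2\\
(\{0,2\},\{u_i,c_i\}) & \beta_{u_i}=x_i & (\{1,2\},\{u_1,p\}) & \beta_p=x_1x_2/\alpha_{u_1}\\
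(\{0,1\},\{w_i,c_i\}) & \alpha_{w_i}=x_i & (\{0,2\},\{p,p'\}) & \beta_{p'}=x_1x_2/\alpha_{u_1}\\
(\{2\},\{w_i\}) & \beta_{w_i}=0 & (\{1\},\{p'\}) & \alpha_{p'}=0\\
(\{1,2\},\{u_i,w_i\}) & x_i^2=0 & (\{1,2\},\{u_3,p'\}) & x_1x_2x_3=0
\end{array}
\]
By Lemma \ref{lem:planar}, the pair of this pattern $\Pi$ reduces to the ideal $(x_1^2,x_2^2,x_1x_2x_3)$ at the origin of $\A^3$. Apply Lemma \ref{lem:chart} with $f_0=x_1^2$, and put $v=x_2/x_1$. The ring in that lemma is
\[
B=\R[x_1,\,x_1v,\,x_3,\,x_3v,\,v^2]=P\oplus v\cdot(x_1,x_3)P,\qquad P=\R[x_1,x_3,v^2].
\]
Only one maximal ideal of $B$ lies over the origin of $P$. The local ring there does not contain the integral element $v$, so it is not normal. It is finite but not free over the regular local ring of $P$ at the origin, so it is not Cohen--Macaulay.

The DAG $G_{\Pi,H}$ has $3+10+24+30=67$ vertices, and the bow-free graph $G_\Pi$ has $3+30+24=57$ vertices.
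\end{ex}

\begin{cor}
There is a DAG on $67$ vertices whose variety is neither normal nor Cohen--Macaulay, over $\R$ or over $\mathbb{C}$. It can be taken to be perfect, so the same holds for an undirected graphical model. There is a bow-free acyclic graph on $57$ vertices whose variety fails both properties at a point of the model itself.
\end{cor}

\begin{proof}
Both properties descend along faithfully flat maps, which include free extensions and the passage from $\R$ to $\mathbb{C}$. The claims for DAGs follow from Example \ref{ex:explicit}, Lemmas \ref{lem:chart} and \ref{lem:reduce}, and Proposition \ref{prop:dag}. For $G_\Pi$, both properties fail at $\Sigma_t$ for $0<t\leq1$, by Proposition \ref{prop:bowfree}. The loci where they fail are closed, so they contain $\Sigma_0\in\M(G_\Pi)$.
\end{proof}

\subsection{Generators of the Model Ideal}

The list of constraints in \cite{yao} has fewer than $|V|^2$ members. We now show that no list of polynomial length can generate the model ideal on the whole cone in general.

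\begin{thm}
For each $k\geq1$, there is a bow-free acyclic graph $G$ with $O(k)$ vertices such that $J(G)$ needs more than $2^k$ generators. The same bound holds for the localisation of $\I(G)$ at some point of $\M(G)$.
\end{thm}

\begin{proof}
Let $\Oo=S/\mathfrak{b}$ with $S$ a regular local ring, and let $\mu(\mathfrak{b})$ be the least number of generators of $\mathfrak{b}$. The number
\[
\varepsilon(\Oo)=\mu(\mathfrak{b})-(\dim S-\operatorname{embdim}\Oo)\leq\mu(\mathfrak{b})
\]
depends only on $\Oo$ \cite[Theorem 21.1]{matsumura}. Adjoining variables to $S$ shows that free extensions preserve it.

Put $n=2^k$ and $\varphi=ca^n-db^n$. Let $B$ be the subring of the domain $\R[a,b,c,d,t]/(\varphi)$ generated by the entries of $u=(a,b,c,d)$ and of $tu$. Then $B=\R[u,u']/\mathfrak{b}$, where $\mathfrak{b}$ is the preimage of $(\varphi)$ under the map $\psi:\R[u,u']\to\R[u,t]$ with $u'\mapsto tu$. The ideal $\mathfrak{b}$ is homogeneous and contains no nonzero linear form. The map $\psi$ kills its elements of degree at most $n$, and sends its part of degree $n+1$ onto the span of $\varphi,t\varphi,\dots,t^{n+1}\varphi$. Hence the local ring of $B$ at the origin has $\varepsilon\geq n+2$.

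The elements $a,b,c$ and $b'=tb$ are algebraically independent, and $B$ is generated over them by
\[
d=\frac{bca^n}{b^{n+1}},\qquad ta=\frac{b'ab^n}{b^{n+1}},\qquad tc=\frac{b'cb^n}{b^{n+1}},\qquad td=\frac{b'ca^n}{b^{n+1}}.
\]
Repeated squaring computes these numerators and the denominator with $O(k)$ multiplications. Lemmas \ref{lem:chart} and \ref{lem:reduce} and Propositions \ref{prop:encode} and \ref{prop:bowfree} now give a graph $G$ with $O(k)$ vertices, and positive definite points $\Sigma_s$ for $0<s\leq1$, at each of which $\I(G)$ needs at least $n+2$ local generators.

Generators of $J(G)$ are local generators at $\Sigma_1$, which proves the first claim. Local generators at $\Sigma_0\in\M(G)$ also generate on a Zariski neighbourhood of $\Sigma_0$. This neighbourhood contains some $\Sigma_s$ with $0<s\leq 1$, which proves the second.
\end{proof}

\subsection{Likelihood Ratio Tests}

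The likelihood does not distinguish $\M(G)$ from its Euclidean closure $\overline{\M}(G)$ in $PD_V$, so we now describe this closure. Call a real point of an equidimensional variety $X$ \emph{central} if $X(\R)$ has local dimension $\dim X$ there. Let $X_c$ be the set of central points.

\begin{lem}\label{lem:closure}
If $G$ is bow-free and acyclic, then $\overline{\M}(G)=\V(G)_c\cap PD_V$.
\end{lem}

\begin{proof}
Outside a proper subvariety of $\V(G)$, the rational formulas for $\Lambda$ are defined, and the matrix $(I-\Lambda)^T\Sigma(I-\Lambda)$ has the zeros required of $\Omega$. So every positive definite point of $\V(G)$ outside this subvariety lies in $\M(G)$. A positive definite central point is a limit of such points.

Conversely, a neighbourhood of a point of $\overline{\M}(G)$ contains the image of a nonempty open set of parameters. This image has dimension $\dim\V(G)$, because the parametrisation is generically injective.
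\end{proof}

Local dimension is a topological invariant. Hence the isomorphism in Theorem \ref{thm:main}(a) identifies $\overline{\M}(G)$ near $\Sigma^*$ with $X_c\times\R^N$ near $(\xi,0)$.

\begin{ex}
In Example \ref{ex:explicit}, consider the real point of $\Spec B$ at which $v^2=-1$ and the other generators vanish. The relations $(x_iv)^2=v^2x_i^2$ for $i=1,3$ force those generators to vanish at all nearby real points. So this point is not central. The graph on $57$ vertices therefore has a positive definite matrix that satisfies every equality constraint of the model, but is not a limit of covariance matrices in the model.
\end{ex}

The \emph{tangent cone} of a set $A$ at a point $p$ consists of the limits of sequences $c_j(p_j-p)$, where $c_j>0$, $p_j\in A$ and $p_j\to p$. By Chernoff's theorem \cite{chernoff}, in the semialgebraic form of Drton \cite{drtonlr}, it determines the asymptotics of the likelihood ratio test of $\M(G)$ against $PD_V$. For independent samples with covariance $\Sigma^*\in\overline{\M}(G)$, the statistic converges in law to the squared distance from a standard normal vector to $\mathcal{F}^{1/2}\mathcal{C}$. Here $\mathcal{C}$ is the tangent cone of $\overline{\M}(G)$ at $\Sigma^*$, and $\mathcal{F}$ is the Fisher information of the saturated model. The usual $\chi^2$ limit is the case where $\mathcal{C}$ is a linear space.

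\begin{thm}
Let $C\neq\{0\}$ be a finite union of cones $C_i=\{x\in\R^n:h_{i1}(x)\geq0,\dots,h_{ik}(x)\geq0\}$, where each $h_{ij}$ is a form of degree $d_{ij}\geq1$ with rational coefficients. Then there are a bow-free acyclic graph $G$ and a matrix $\Sigma^*\in\overline{\M}(G)$ at which the tangent cone of $\overline{\M}(G)$ is linearly isomorphic to $C\times\R^N$ for some $N$.
\end{thm}

\begin{proof}
Real varieties with prescribed tangent cones were constructed in \cite{ffw}. We need a version for central points. Define $X_i\subset\A^{n+k}$ by
\[
w_j^2=|x|^2\bigl(h_{ij}(x)+|x|^{2d_{ij}}\bigr),\qquad j=1,\dots,k.
\]
Each $X_i$ is finite and flat over $\A^n$, so their reduced union $X$ is equidimensional of dimension $n$.

At a nonzero real point of $X_i$ near the origin, we have $x\neq0$, $|w|=O(|x|^{3/2})$ and $h_{ij}(x/|x|)\geq-|x|^{d_{ij}}$. So the tangent cone of $X(\R)$ at the origin lies in $C\times\{0\}$.

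Conversely, let $0\neq v\in C_i$ and $s>0$. All the right-hand sides are positive near $x=sv$, so $X_i$ has central points over $sv$. As $s\to0$, they approach the origin in the direction $(v,0)$. Hence the origin is central, and the tangent cone of $X_c$ there is $C\times\{0\}$.

Apply Theorem \ref{thm:main}(a) to $(X,0)$, and use Lemma \ref{lem:closure}. The derivative of the resulting analytic isomorphism is an isomorphism of Zariski tangent spaces, and it carries one tangent cone onto the other.
\end{proof}

\section{Conclusion}

In this paper, we have determined, up to smooth factors, the singularities of the varieties of Gaussian linear structural equation models. They are exactly the singularities of reduced equidimensional varieties over $\Q$. On the boundary of the positive semidefinite cone, all of them already occur for decomposable models and for DAGs with two parents per vertex. Inside the cone, all of them occur for bow-free acyclic graphs. Thus recovering the parameters by linear algebra gives a short description of a model at generic points, but restricts nothing at the points where that linear algebra breaks down.

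The matrix that we construct for Theorem \ref{thm:main}(a) is a limit of covariance matrices in the model whenever $\xi$ is central. It does not belong to the model, since some regression coefficients diverge as it is approached. We showed that non-normality, the failure of the Cohen--Macaulay property and the need for exponentially many generators all persist at points of the model. We do not have a full classification at such points.

\begin{question}
Which singularities of $\V(G)$ occur at points of $\M(G)$, as $G$ ranges over the bow-free acyclic graphs?
\end{question}

Finally, the decomposable models in Theorem \ref{thm:main}(b) have large cliques, whereas trees are normal and Cohen--Macaulay. We do not know the smallest clique size at which either property fails.

\end{document}
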